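# The Size of Linear Relaxations that Imply Path-Block-Cycle Inequalities for Node-Capacitated Multicut Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-block-cycle inequalities are valid for the problem of partitioning a complete graph on $n$ nodes into parts of at most $b$ nodes. Sørensen (2017) strengthened the inequalities whose cycles have two common nodes and determined which of them define facets. An inequality of this kind that is formed from $r$ cycles has right-hand side $2r$.

This paper determines how much of that right-hand side a compact linear program can deliver. Suppose that the longest paths between the common nodes have $\ell\ge2$ inner nodes. A relaxation of size $O(n^5)$ implies the inequalities with right-hand side $2r-2+2/\ell$. For every $\varepsilon>0$, raising this value by $\varepsilon$ requires extended formulations of size $(n/b)^{\Omega(b/\ell)}$, provided that $n\ge2b-2$ and $b/\ell$ is large enough. The constants depend only on $\varepsilon$. For fixed $\ell$ the bound is tight up to the constant in the exponent, because size $(n/b)^{O(b)}$ suffices to reach $2r$. We also bound, from above and below, the size needed for inequalities with $r$ cycles and any number of common nodes.

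*Keywords:* extended formulations, graph bisection, graph partitioning, polyhedral combinatorics

*MSC:* 90C27, 90C57

## 1. Introduction

Polyhedral methods for node-capacitated graph partitioning depend on classes of inequalities that are too large to be listed. Such a class can be used through a separation algorithm, or through a small linear program in additional variables that implies all of its members. We study the second possibility for the path-block-cycle (PBC) inequalities.

These inequalities originate with De Souza & Laurent [7] and were generalized by Ferreira *et al.* [9]. Sørensen [17] settled the case of two common nodes. He characterized the facets and introduced a strengthening that gives facets with arbitrarily large supports. He also pointed out that separation is the obstacle to using the inequalities; heuristics are given in [10]. However, hardness of separation does not exclude a compact formulation, since a formulation may imply other valid inequalities as well.

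We show that the inequalities of [17] have no compact formulation, and we locate the right-hand side at which compactness is lost. Fix the number $\ell\ge2$ of inner nodes on the longest paths, and replace the right-hand side $2r$ by $2r-2+\alpha$, where $\alpha$ is fixed. For large $b$ and $n\ge2b-2$, the smallest relaxation that implies the resulting inequalities has size

$$O(n^5)\quad\text{if }\alpha\le 2/\ell,\qquad\qquad (n/b)^{\Theta(b)}\quad\text{if }2/\ell<\alpha\le2 .$$

No complexity assumption is needed, and the formulations need not be symmetric.

The rest of this section fixes notation and reviews related work. Section 2 constructs relaxations. Section 3 proves a lower bound on nonnegative rank, which Section 4 applies to PBC inequalities. Section 5 mentions what remains open.

### 1.1. The polytopes and notation

Let $K_n=(V_n,E_n)$ be the complete graph, and let $b<n$. A partition of $V_n$ into *shores* determines a *multicut*, which consists of the edges between different shores. The multicut is *feasible* if no shore has more than $b$ nodes. The convex hull of the incidence vectors $y$ of feasible multicuts is denoted by $\mathrm{NCMC}_b(K_n)$. Allowing only two shores gives the bisection cut polytope $\mathrm{BC}_b(K_n)$. We write $y(F)=\sum_{e\in F}y_e$.

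Let $R_0\supseteq\mathrm{NCMC}_b(K_n)$ be the set of vectors $y\in[0,1]^{E_n}$ that satisfy the triangle and star inequalities

$$y_{uv}+y_{vw}-y_{uw}\ge0,\qquad \sum_{v\ne u}(1-y_{uv})\le b-1 . \tag{1}$$

### 1.2. PBC inequalities

A PBC $G=(V,E)$ is a union of $r\ge2$ cycles that visit a set $I$ of at least two *common nodes* in the same order and share no other nodes. The common nodes divide each cycle into $|I|$ *paths*. Let $a_e$ count the cycles that use edge $e$.

**Proposition 1** (Ferreira *et al.* [9]). *The PBC inequality*

$$\sum_{e\in E}a_ey_e\ge2r \tag{2}$$

*is valid for $\mathrm{NCMC}_b(K_n)$ exactly when at least $b+1$ nodes of $V$ remain after deleting the inner nodes of any $r-1$ paths.*

The following PBCs are those of [17].

**Definition 1.** Let $\ell\ge2$. A PBC with $I=\{i_1,i_2\}$ has *type* $\ell$ if its $j$th cycle consists of a path with $\ell$ inner nodes and a path with $\lambda^j$ inner nodes, where

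$$\ell\ge\lambda^1\ge\dots\ge\lambda^r\ge0,\qquad \lambda^1\ge1,\qquad \sum_{j=1}^r\lambda^j=b-1-\ell .$$

Such a PBC has $|V|=b+1+(r-1)\ell$ nodes. Let $r'$ be the number of positive $\lambda^j$, let $\bar r=\lfloor(b-1)/\ell\rfloor+1$, and let $F=E\setminus\{i_1i_2\}$. We associate with it the inequality

$$a^Ty:=y(F)+\bigl(\min\{r,\bar r\}-r'\bigr)\,y_{i_1i_2}\ge2r . \tag{3}$$

This is (2) when $|V|\le2b$, and it is the strengthened inequality of [17] when $|V|>2b$.

**Proposition 2** (Sørensen [17, Proposition 13 and Theorem 22]). *Inequality (3) is valid for $\mathrm{NCMC}_b(K_n)$. It defines a facet if and only if $|V|\le2b-1$ or $\ell$ does not divide $b-1$.*

Here we have restated the conditions of [17] by means of the formula for $|V|$.

### 1.3. Extended formulations

A *relaxation* of a polytope is a polyhedron $R$ that contains it. Its *size* $\operatorname{xc}(R)$ is the least number of inequalities in a linear system whose solution set projects onto $R$. The nonnegative rank $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$.

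**Proposition 3** (Braun *et al.* [4]). *Let $M$ record the slacks of finitely many valid inequalities at the vertices of a polytope. The least size of a relaxation that satisfies these inequalities lies between $\operatorname{rk}_+M-1$ and $\operatorname{rk}_+M$.*

Avis & Tiwary [2] proposed measuring the extension complexity of only a part of a linear description. A lower bound for a whole polytope does not bound this quantity.

The results closest to ours concern the matrix with entries $|H\cap\delta(U)|-\varepsilon$, where $H$ is a perfect matching on $k$ nodes and $\delta(U)$ is the cut of an odd node set $U$. Rothvoss [15] proved that its nonnegative rank is $2^{\Omega(k)}$ for $\varepsilon=1$. Braun & Pokutta [5] proved this for every fixed $\varepsilon\in(0,1)$, and a recent preprint [14] extends their bound to positive semidefinite rank. Sinha [16] obtained the tight bound $\binom{k}{\Omega(s)}$ for sets with $|U|\le s$ and some constant $\varepsilon<1$.

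As Section 4.3 shows, this matrix occurs among the slacks of (3) when $\ell=2$, and it gives the bound $2^{\Omega(b)}$ for right-hand sides above $2r-1$. Our theorem goes further in two respects. First, for $\ell\ge3$ the threshold lies below $2r-1$, and it is governed by a remainder modulo $\ell$ instead of by parity. Second, for $n>2b$ no feasible multicut has two shores, so the slacks also count edges between the additional shores. We know of no reduction from matchings that deals with either point, and we therefore give a direct proof.

## 2. Relaxations that imply PBC inequalities

This section contains the upper bounds. The first two use Balas' theorem [3]: the convex hull of the union of $k$ polytopes of size at most $s$ has size at most $k(s+1)$.

### 2.1. PBCs with two common nodes

**Proposition 4.** *$\mathrm{NCMC}_b(K_n)$ has a relaxation of size $O(n^5)$ on which $a^Ty\ge2r-2+2/\ell$ holds for every $\ell\ge2$ and every inequality (3) of type $\ell$.*

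**Proof.** For each $e\in E_n$, take the convex hull of the faces $y_e=0$ and $y_e=1$ of $R_0$, and intersect these polytopes. The result is a relaxation of size $O(n^5)$. It suffices to prove the inequality for $y\in R_0$ with $\eta:=y_{i_1i_2}\in\{0,1\}$.

For $v\in V\setminus I$, put $d_v=y_{i_1v}+y_{i_2v}-\eta\ge0$. By the triangle inequalities, a path through $v$ has $y$-weight at least $\eta+d_v$. There are $r+r'$ paths with inner nodes, and none has more than $\ell$ of them. Hence

$$y(F)\ge(r+r')\eta+\frac1\ell\sum_{v\in V\setminus I}d_v .$$

The star inequalities at $i_1$ and $i_2$ give

$$\sum_{v\in V\setminus I}d_v\ge(2-\eta)\bigl(b-1+(r-1)\ell\bigr)-2(b-2+\eta).$$

If $\eta=0$, we obtain $a^Ty\ge2r-2+2/\ell$. If $\eta=1$ and $r\le\bar r$, then $y(F)\ge r+r'$ gives $a^Ty\ge2r$. If $\eta=1$ and $r>\bar r$, then

$$a^Ty\ge2r-1+\bar r-(b-1)/\ell\ge2r-1+1/\ell\ge 2r-2+2/\ell .\qquad\square$$

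**Proposition 5.** *$\mathrm{NCMC}_b(K_n)$ has a relaxation of size $O\bigl(n^5(\mathrm{e}n/b)^{2b}\bigr)$ that satisfies all inequalities (3).*

**Proof.** Fix $i_1,i_2$. Consider sets $S_1\ni i_1$ and $S_2\ni i_2$ of at most $b$ nodes that are equal or disjoint. There are at most $(\mathrm{e}n/b)^{2b}$ choices. For each of them, take the face of $R_0$ on which $y_{i_kv}$ is 0 for $v\in S_k$ and 1 for $v\notin S_k$, $k=1,2$. Form the convex hull of these faces, and intersect over all pairs $i_1,i_2$.

It remains to check (3) on each face. A path with a node outside $S_1\cup S_2$ has weight at least 2.

Suppose that $S_1=S_2$. Any $r'+1$ of the $r+r'$ paths with inner nodes have at least $b-1$ inner nodes in total. So at most $r'$ of them lie in $S_1$, and $a^Ty=y(F)\ge2r$.

Suppose that $S_1\ne S_2$. Then every path has weight at least 1. Any $r'+\bar r+1$ of the paths with inner nodes have at least $b-1+\bar r\ell>2b-2$ inner nodes in total. Thus $y(F)\ge r+r'+\max\{0,r-\bar r\}$, and (3) follows. $\square$

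### 2.2. PBCs with few cycles

The next construction uses the connection between communication protocols and extended formulations that was observed by Hrubeš [12]; see also [11].

**Proposition 6.** *$\mathrm{NCMC}_b(K_n)$ has a relaxation of size $n^{O(r)}$ that satisfies all valid inequalities (2) with $r$ cycles.*

**Proof.** Threshold functions have monotone circuits of depth $O(\log n)$ [1]. By [13], two players who hold sets $U,S\subseteq V_n$ with $|U|>b\ge|S|$ can therefore find a node of $U\setminus S$ with a deterministic protocol of $O(\log n)$ bits.

Let one player hold a PBC and the other a feasible multicut. The first announces a common node $i_1$, and the second takes $S$ to be the shore of $i_1$. They run the protocol with $U=V$. If the node found is a common node, the first player says so, and they stop and let $v_1,\dots,v_r$ all denote this node. Otherwise she deletes the inner nodes of its path from $U$, and they repeat. By Proposition 1, they can continue until they have found a common node or nodes $v_1,\dots,v_r\notin S$ on $r$ different paths.

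The paths between two consecutive common nodes can be permuted among the cycles without changing (2). We may thus assume that the $j$th cycle $C^j$ contains $v_j$. The slack equals

$$\sum_{j=1}^r\bigl(y(C^j)-2y_{i_1v_j}\bigr).$$

This is a sum of slacks of triangle inequalities, with multiplicities that depend only on the PBC and the transcript. Each of the $n^{O(r)}$ transcripts therefore defines a submatrix of nonnegative rank $O(n^3)$. These submatrices partition the slack matrix, and Proposition 3 applies. $\square$

## 3. A lower bound on nonnegative rank

In this section an integer $h\ge2$ is fixed, and all constants, including those in $O(\cdot)$, depend only on $h$. We first prove an inequality for functions on the packings of a small set, the window. We then hide the window in a large set and show that the terms of a short factorization nearly satisfy this inequality.

Hiding a small configuration among similar pieces is an idea of Rothvoss [15], as is the comparison of linear with quadratic growth; see also [11]. The use of mutual information follows [5], and choosing one piece out of many follows [16].

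### 3.1. The window

We consider sets whose elements are of two kinds, *heads* and *units*. A *string* is a sequence that consists of a head followed by $h$ distinct units. A set is *regular* if it has $h$ times as many units as heads, and a *packing* of such a set is a partition into strings. In Section 4 the strings will become paths of a PBC.

Let the elements be colored black and white. The *charge* of a set is its number of black units minus $h$ times its number of black heads. A string is *pure* if it has only one color. A regular set has a packing into pure strings exactly when its charge is 0.

A *positive* string has a white head and black units, so its charge is $h$. A *negative* string is black except for its last unit, so its charge is $-1$.

**Definition 2.** Let $\mathcal D$ be a family of $15$ positive and $15h-1$ negative strings, all disjoint. Their union $W$ is the *window*. A subfamily $D\subseteq\mathcal D$ is *admissible* if its total charge is 1. It then has $j$ positive and $hj-1$ negative strings for some $j\ge1$, which is its *level*. It is *small* if it is admissible and $j\le3$.

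The window has charge 1. For every admissible $D$ we can therefore fix a packing $A_D$ of $W$ that consists of $D$ and pure strings. For a function $p$ on the packings of $W$, let $\mu_j$ be the average of $p(A_D)$ over all $D$ of level $j$, and define

$$L(p)=\mu_1-\Bigl(1-\frac1h\Bigr)(\mu_2-\mu_1)+4(\mu_1-2\mu_2+\mu_3). \tag{4}$$

If $\mu_j$ is an affine function of $j\in\{1,2,3\}$, then $L(p)$ is the value of that function at $1/h$.

From now on, $Y$ denotes a nonempty regular subset of $W$. We write $A\sim_YA'$ if $Y$ is a union of strings in both packings $A$ and $A'$, and these agree outside $Y$. We say that $Y$ is *pure in* $A$ if it is a union of pure strings of $A$. For a family $\mathcal F$ of sets $Y$, put

$$\Delta_{\mathcal F}(p)=\sum_{Y\in\mathcal F}\ \sum_{A\sim_YA'}|p(A)-p(A')|\;+\;\sum_{Y\notin\mathcal F}\ \sum_{A:\,Y\text{ pure in }A}p(A). \tag{5}$$

**Lemma 7.** *There is a constant $c_1$ such that $L(p)\ge-c_1\Delta_{\mathcal F}(p)$ for all $\mathcal F$ and all $p\ge0$.*

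**Proof.** It is enough to show that $L(p)\ge0$ when $\Delta_{\mathcal F}(p)=0$. Indeed, Farkas' lemma then expresses $L$ as a nonnegative combination of the values of $p$ plus a linear combination of the linear forms that occur in (5). This gives a constant for each of the finitely many families $\mathcal F$.

So assume that $\Delta_{\mathcal F}(p)=0$. This means:

- (a) If $Y\in\mathcal F$ and $A\sim_YA'$, then $p(A)=p(A')$.
- (b) If $p(A)>0$ and $Y$ is pure in $A$, then $Y\in\mathcal F$.

By (a) and (b), all packings that consist of an admissible $D$ and pure strings have the same value, which we call $\varphi(D)$. Let $\mathcal A$ be the set of small $D$ with $\varphi(D)>0$. We may assume that $\mathcal A\neq\emptyset$, since otherwise $L(p)=0$.

*Claim 1: If $D_0\in\mathcal A$, and $D,D'$ are small with $D\cap D_0=D'\cap D_0$, then $\varphi(D)=\varphi(D')$.*

Let $H\subseteq\mathcal D\setminus D_0$ be nonempty with charge 0, and let $Y$ be its union. There is a packing that consists of $D_0$ and pure strings and in which $Y$ is pure. Hence $Y\in\mathcal F$ by (b). By (a), deleting $H$ from an admissible family that contains it does not change $\varphi$.

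The families $D\setminus D'$ and $D'\setminus D$ avoid $D_0$ and have the same charge $\chi$, where $|\chi|\le3h$. At least $6$ positive and $6h$ negative strings lie outside $D_0\cup D\cup D'$. Let $Z$ consist of $3$ positive and $3h+\chi$ negative ones, so that $Z$ has charge $-\chi$. Then $D\cup D'\cup Z$ is admissible. Each of $D$ and $D'$ arises from it by deleting a family $H$ as above, and the claim follows.

*Claim 2: There is a family $C\subseteq\mathcal D$ such that $\mathcal A$ consists of the small $D\supseteq C$, and $\varphi$ is constant on $\mathcal A$.*

Choose $D_0,D_1\in\mathcal A$, not necessarily distinct, so that $C=D_0\cap D_1$ has minimum cardinality. Let $D$ be small. Obtain $D_2$ from $D_1$ by replacing the strings of $D_1\setminus D_0$ with distinct strings of the same signs from $\mathcal D\setminus(D_0\cup D)$. Then $D_2\cap D_0=C$, so $D_2\in\mathcal A$ by Claim 1. Moreover, $D_2\cap D=C\cap D$.

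If $D\in\mathcal A$, minimality now gives $C\subseteq D$. Conversely, if $C\subseteq D$, then $D\cap D_2=D_0\cap D_2$. Claim 1, with $D_2$ in the role of $D_0$, gives $\varphi(D)=\varphi(D_0)$.

*Claim 3: $L(p)\ge0$.*

Let $C$ have $s$ positive and $s'$ negative strings. By Claim 2, $(\mu_1,\mu_2,\mu_3)$ is a positive multiple of $(\psi(1),\psi(2),\psi(3))$, where

$$\psi(j)=\prod_{k=0}^{s-1}\max\{j-k,0\}\ \prod_{k=0}^{s'-1}\max\{hj-1-k,0\}.$$

If $s+s'\le1$, then $\psi(j)$ is $1$, $j$ or $hj-1$. These affine functions are nonnegative at $1/h$.

Suppose that $s+s'\ge2$. On $\{1,2,3\}$ every factor is nonnegative, nondecreasing and convex, and its value at 3 is at least $3/2$ times its value at 2. Products inherit these properties, so $\psi=\psi_1\psi_2$ for two functions that have them. Expanding the second difference of the product and dropping nonnegative terms gives

$$\psi(1)-2\psi(2)+\psi(3)\ge\bigl(\psi_1(3)-\psi_1(2)\bigr)\bigl(\psi_2(3)-\psi_2(2)\bigr)\ge\psi(2)/4 .$$

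The last term of (4) is therefore at least $\mu_2$, while the other terms sum to at least $-\mu_2$. $\square$

### 3.2. Hiding the window

**Definition 3.** Let $m\ge1$ and $N\ge2$ be integers. The set $X=X(m,N)$ is the disjoint union of $W$ and the following *cells*, which are arranged in *racks*.

- For every $Y$, there are $m$ *passive* racks. Each consists of $N-1$ copies of $Y$.
- For every nonempty family $B$ of disjoint pure strings in $W$, there are $m$ *active* racks. Each consists of $N$ copies of the union of $B$.

Copies inherit the kinds and colors of their elements.

Let $x$ assign a packing to every passive cell. For a packing $A$ of $W$, let $P(A,x)$ be the packing of $X$ that consists of $A$, of $x$, and of the copy of $B$ in every active cell.

Let $z$ select one cell from every active rack. The partition $\Pi(z)$ of $X$ is formed as follows. The elements of $W$ and of the selected cells are divided by color into a *white class* and a *black class*. Every other cell is a class of its own, and these other classes are unlabeled.

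Let $\Gamma$ be the group of permutations of $X$ that map heads to heads. A *layout* is a partition $\pi\Pi(z)$ with $\pi\in\Gamma$. Its white and black classes are the images of those of $\Pi(z)$.

We use three standard facts about mutual information $\mathbb I$, measured with natural logarithms [6].

- (I1) If $\xi_1,\dots,\xi_k,\pi$ are independent and $J$ takes at most $q$ values, then $\sum_j\mathbb I(\xi_j;J,\pi)=\sum_j\mathbb I(\xi_j;J\mid\pi)\le\ln q$.
- (I2) If $\xi$ is uniform on $s$ values, then the laws of $\zeta$ given any two values of $\xi$ have $L_1$-distance at most $2\sqrt{2s\,\mathbb I(\xi;\zeta)}$. This follows from Pinsker's inequality.
- (I3) If an event has probability at most $\theta<1$ under the product of the laws of $\xi$ and $\zeta$, then it has probability at most $(\mathbb I(\xi;\zeta)+\ln2)/\ln(1/\theta)$ under their joint law. This follows from the data processing inequality.

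**Proposition 8.** *There are constants $N_0$ and $c_2>0$ with the following property. Let $m\ge1$, $N\ge N_0$ and $\varepsilon>0$. Let $M$ be a nonnegative matrix whose rows are the packings of $X(m,N)$ and whose columns are the layouts. Suppose that, for some function $g\le 2|W|$,*

$$M\bigl(\pi P(A,x),\,\pi\Pi(z)\bigr)=g(A)\qquad\text{for all }\pi,A,x,z, \tag{6}$$

*and that $g(A_D)=2j-2/h-\varepsilon$ for all $D$ of level $j\le3$. Then*

$$\ln(1+\operatorname{rk}_+M)\ge m\,(c_2\varepsilon\ln N-1).$$

**Proof.** Write $M(P,\Pi)=\sum_{i=1}^{\rho}u_i(P)v_i(\Pi)$ with $u_i,v_i\ge0$ and $\rho=\operatorname{rk}_+M$. Put $\beta=\ln(1+\rho)/m$ and $\gamma=2|W|$. Unless otherwise stated, $\pi,x,z$ are independent and uniform. Define

$$\bar u_{i,\pi}(A)=\mathbb E_x\,u_i(\pi P(A,x)),\qquad \bar v_{i,\pi}=\mathbb E_z\,v_i(\pi\Pi(z)),\qquad p_{i,\pi}(A)=\bar u_{i,\pi}(A)\,\bar v_{i,\pi}.$$

By (6), $\sum_ip_{i,\pi}=g$ for every $\pi$.

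Whenever we draw a random pair $(P,\Pi)$ of the form that appears in (6), we also draw an index $J$. It equals $i\in\{1,\dots,\rho\}$ with probability $u_i(P)v_i(\Pi)/\gamma$, and it equals 0 with the remaining probability.

We next define the families to be used in Lemma 7. Given $Y$, put $Y_1=Y$, and let $Y_2,\dots,Y_N$ be the cells of the first passive rack for $Y$. Let $\Gamma_Y$ be the group of all $\sigma\in\Gamma$ that permute the sets $Y_1,\dots,Y_N$ among themselves and fix every element outside them. Let $\hat v^Y_{i,\pi}$ be the average of $\bar v_{i,\pi\sigma}$ over $\sigma\in\Gamma_Y$, and put

$$\mathcal F_{i,\pi}=\bigl\{Y:\ \bar v_{i,\pi}\le N^{1/4}\,\hat v^Y_{i,\pi}\bigr\}.$$

The next two claims bound the two kinds of terms in (5).

*Claim 1: If $A\sim_YA'$, then*

$$\mathbb E_\pi\sum_{i:\,Y\in\mathcal F_{i,\pi}}|p_{i,\pi}(A)-p_{i,\pi}(A')|=O\bigl(N^{-1/4}\sqrt{1+\beta}\bigr).$$

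The left-hand side is at most $N^{1/4}$ times

$$\mathbb E_\pi\sum_i\hat v^Y_{i,\pi}\,|\bar u_{i,\pi}(A)-\bar u_{i,\pi}(A')| . \tag{7}$$

Draw a packing $\xi$ of $Y$ and a permutation $\sigma\in\Gamma_Y$, uniformly and independently of each other and of $\pi,x,z$. Let $A[\xi]$ equal $\xi$ on $Y$ and $A$ elsewhere. Consider the pair

$$\bigl(\pi P(A[\xi],x),\ \pi\sigma\Pi(z)\bigr)=\bigl(\pi'P(A[\xi'],x'),\ \pi'\Pi(z)\bigr),$$

where $\pi'=\pi\sigma$ and $(\xi',x')$ is the image of $(\xi,x)$ under $\sigma^{-1}$. For every fixed $\sigma$, the variables $\pi',\xi',x',z$ are independent and uniform.

Let $\xi'_k$ be the packing that $(\xi',x')$ places on $Y_k$. Then $\xi=\sigma\xi'_k$ for the index $k$ with $\sigma(Y_k)=Y_1$, and this index is uniform. Hence

$$\mathbb I(\xi;J,\pi)\le\mathbb I(\xi;J\mid\pi,\sigma)=\frac1N\sum_{k=1}^N\mathbb I(\xi'_k;J\mid\pi').$$

The term $k=1$ is $O(1)$. Exchanging two of the $m(N-1)$ passive cells for $Y$ fixes every $\Pi(z)$ and exchanges two coordinates of $x'$. Since $\pi'$ is uniform, the packings of all these cells have the same mutual information with $J$ given $\pi'$. By (I1), the terms $k\ge2$ therefore sum to at most $\beta$. Thus $\mathbb I(\xi;J,\pi)=O((1+\beta)/N)$.

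For $i\ge1$ we have $\Pr[J=i\mid\pi,\xi]=\bar u_{i,\pi}(A[\xi])\,\hat v^Y_{i,\pi}/\gamma$. So (7) is at most $\gamma$ times the $L_1$-distance between the laws of $(J,\pi)$ given two values of $\xi$. By (I2) it is $O(\sqrt{(1+\beta)/N})$, which proves the claim.

*Claim 2: If $Y$ is pure in $A$, then*

$$\mathbb E_\pi\sum_{i:\,Y\notin\mathcal F_{i,\pi}}p_{i,\pi}(A)=O\Bigl(\frac{1+\beta}{\ln N}\Bigr).$$

The left-hand side equals $\gamma\Pr[J\ne0,\ Y\notin\mathcal F_{J,\pi}]$ for the pair $(\pi P(A,x),\pi\Pi(z))$. Let $B$ be the family of strings of $A$ inside $Y$.

Suppose that $\tau\in\Gamma$ only permutes elements within each of $Y_2,\dots,Y_N$. Then $\tau$ lies in $\Gamma_Y$ and fixes every $\Pi(z)$, so replacing $\pi$ by $\pi\tau$ changes neither $\bar v_{i,\pi}$ nor $\hat v^Y_{i,\pi}$. Such permutations act transitively on the assignments of packings to these cells. Our probability is therefore the same for every fixed value of $x$ on $Y_2,\dots,Y_N$. We fix it to be the copy of $B$ in each of them.

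Let $\sigma_k$ exchange $Y_1$ with its copy $Y_k$, element by element, and let $\sigma_1$ be the identity. Every $\sigma_k$ now fixes $P(A,x)$. Replace $\pi$ by $\pi\sigma_{z_0}$, where $z_0\in\{1,\dots,N\}$ is uniform and independent. The pair and the event become

$$\bigl(\pi P(A,x),\ \pi\sigma_{z_0}\Pi(z)\bigr)\qquad\text{and}\qquad J\ne0,\ \ Y\notin\mathcal F_{J,\pi\sigma_{z_0}} .$$

In this experiment $Y_1,\dots,Y_N$ form one more active rack for $B$, with selected cell $Y_{z_0}$. Exchanging it with one of the $m$ original active racks for $B$ fixes $P(A,x)$ and exchanges the two selections. All $m+1$ selections thus have the same mutual information with $(J,\pi)$, and (I1) gives $\mathbb I(z_0;J,\pi)\le\beta$.

Now fix $i$ and $\pi$. For $\sigma\in\Gamma_Y$, the value $\bar v_{i,\pi\sigma}$ depends only on the restriction of $\sigma$ to $Y$. A uniform $\sigma$ agrees with $\sigma_k$ on $Y$ with probability at least $1/(N\cdot|W|!)$, and these events are disjoint. Consequently

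$$\frac1N\sum_{k=1}^N\bar v_{i,\pi\sigma_k}\le|W|!\ \hat v^Y_{i,\pi}.$$

Also $\hat v^Y_{i,\pi\sigma_k}=\hat v^Y_{i,\pi}$. By Markov's inequality, the fraction of indices $k$ with $Y\notin\mathcal F_{i,\pi\sigma_k}$ is at most $|W|!\,N^{-1/4}$. This is at most $N^{-1/8}$ if we take $N_0=(|W|!)^8$. By (I3), our event has probability at most $8(\beta+\ln2)/\ln N$, which proves the claim.

To finish, note that $L(g)=-\varepsilon$. The number of terms in (5) is bounded by a constant. Lemma 7 and the two claims give

$$\varepsilon=-\mathbb E_\pi\sum_iL(p_{i,\pi})\le c_1\,\mathbb E_\pi\sum_i\Delta_{\mathcal F_{i,\pi}}(p_{i,\pi})=O\Bigl(\frac{1+\beta}{\ln N}\Bigr).$$

Hence $\beta\ge c_2\varepsilon\ln N-1$ for a constant $c_2>0$. $\square$

## 4. Lower bounds for PBC inequalities

We now turn packings into PBCs and layouts into multicuts. We treat two common nodes first, then arbitrarily many, and finally semidefinite relaxations.

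### 4.1. PBCs with two common nodes

**Theorem 9.** *For every $\varepsilon>0$ there is a constant $c>0$ such that the following holds whenever $\ell\ge2$, $b\ge\ell/c$ and $n\ge2b-2$. Let $R$ be a relaxation of $\mathrm{NCMC}_b(K_n)$ on which*

$$a^Ty\ge2r-2+\frac2\ell+\varepsilon \tag{8}$$

*holds for every inequality (3) of type $\ell$. Then*

$$\operatorname{xc}(R)\ge(n/b)^{cb/\ell}.$$

*If $n\le2b$, the same is true for relaxations of $\mathrm{BC}_b(K_n)$.*

**Proof.** We may assume that $\varepsilon\le1$ and $b\ge5\ell$. Put $h=\min\{\ell,\lceil4/\varepsilon\rceil\}$. Then $2/h+\varepsilon/2\le2/\ell+\varepsilon$, so $R$ satisfies

$$a^Ty\ge2r-2+\frac2h+\frac\varepsilon2 . \tag{9}$$

As $h$ is bounded in terms of $\varepsilon$, all constants below can be chosen to depend only on $\varepsilon$.

Choose $c_3\ge1$ so that $X(m,N)$ has at most $c_3mN$ heads and each class of a layout has at most $c_3m$ heads. Choose an integer $N_1\ge\max\{N_0,4\}$ with $c_2\varepsilon\ln N_1\ge4$. Let

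$$N=N_1\lfloor n/b\rfloor,\qquad m=\Bigl\lfloor\frac{b}{4c_3N_1\ell}\Bigr\rfloor .$$

Then $m\ge1$ if $c$ is small enough. The number $\kappa$ of heads of $X=X(m,N)$ is at most $n/(4\ell)$.

Represent each unit of $X$ by one node and each head by a fixed sequence of $\ell-h$ nodes, which may be empty. A string then becomes a sequence of $\ell$ nodes. Let $\nu$ be the number of heads in the white class of a layout. The white and black classes of $\Pi(z)$ together form a regular set of charge 1. The white class therefore has $h\nu-1$ units and represents $\nu\ell-1$ nodes.

*The inequalities.* Write $b-1=(f+1)\ell+d$ with $0\le d<\ell$, and put

$$r=1+\lfloor(n-b-1)/\ell\rfloor .$$

From $n\ge2b-2$ and $b\ge5\ell$ we get $f\ge1$, $r\ge f+1$ and $r-1\ge n/(4\ell)\ge\kappa$. Let $\lambda^1=\dots=\lambda^f=\ell$, let $\lambda^{f+1}=d$, and let all other $\lambda^j$ be 0. These numbers describe a PBC of type $\ell$ with at most $n$ nodes. It has $f+r$ paths with $\ell$ inner nodes, which we call long.

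For a packing of $X$, we use its $\kappa$ strings as the inner nodes of $\kappa$ long paths from $i_1$ to $i_2$. The other paths use other nodes and are the same for all packings. Since $\nu\le c_3m\le f+1$, we can divide the fixed long paths into $f+1-\nu$ *retained* paths and $r-1-\kappa+\nu$ *detached* paths.

*The multicuts.* For a layout, let the first shore consist of $i_1$, $i_2$, the white class, the inner nodes of the retained paths, and the $d$ nodes counted by $\lambda^{f+1}$. Its cardinality is

$$2+(\nu\ell-1)+(f+1-\nu)\ell+d=b .$$

Every other class of the layout is a shore, with at most $c_3m\ell\le b$ nodes. The inner nodes of each detached path form a shore, and each node outside the PBC is a shore by itself. This multicut is feasible, and it does not depend on the packing.

*The slacks.* Let $M$ contain the slacks of (9) for these PBCs at these multicuts. Then $M\ge0$, and $\operatorname{rk}_+M\le\operatorname{xc}(R)+1$ by Proposition 3.

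Consider a pair $(\pi P(A,x),\pi\Pi(z))$. Its entry does not depend on $\pi$, so let $\pi$ be the identity. The edge $i_1i_2$ is not cut. Among the fixed paths, the detached ones are cut twice and the others are not cut. A string outside $W$ lies within one class. Its path is not cut if that is the white class, and it is cut twice otherwise. Hence

$$a^Ty=2(r-1)-2w+k(A),$$

where $w$ is the number of black heads in $W$ and $k(A)$ is the number of cut edges on the paths of $A$. Each of these paths is cut at most $h+2$ times, so $k(A)\le2|W|$. Thus (6) holds with $g\le 2|W|$.

Let $A=A_D$, where $D$ has level $j$. The $w$ strings with a black head are pure or negative, and their paths are cut twice. The paths of the $j$ positive strings are also cut twice, and the remaining ones are not cut. Therefore $k(A_D)=2w+2j$ and

$$g(A_D)=2j-2/h-\varepsilon/2 .$$

Proposition 8, applied with $\varepsilon/2$, now gives

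$$\ln(\operatorname{xc}(R)+2)\ge m\Bigl(\frac{c_2\varepsilon}2\ln N-1\Bigr)\ge\frac{c_2\varepsilon}4\,m\ln N . \tag{10}$$

Here $N\ge n/b\ge3/2$ and $m\ge b/(8c_3N_1\ell)$. The stated bound follows when $c$ is small enough.

If $n\le2b$, merge all shores except the first. This gives a bisection cut, because $n-b\le b$. For the pairs in (6), no edge of the PBC joins two of the merged shores, so $g$ is unchanged. $\square$

The proof uses a single inequality (3) and its images under permutations of the nodes. By Proposition 2, these define facets of $\mathrm{NCMC}_b(K_n)$ if $n\le2b-1$ or if $\ell$ does not divide $b-1$. In the remaining case we may compute $r$ and $N$ from $2b-2$ in place of $n$. The facet-defining inequalities alone therefore always force size $2^{\Omega(b/\ell)}$.

Combining Theorem 9 with Propositions 4 and 5 gives the threshold announced in the introduction.

**Corollary 10.** *Fix $\ell\ge2$ and $\alpha\le2$. Let $b$ be sufficiently large and $n\ge2b-2$. Consider the relaxations of $\mathrm{NCMC}_b(K_n)$ on which $a^Ty\ge2r-2+\alpha$ holds for all inequalities (3) of type $\ell$. Their least size is $O(n^5)$ if $\alpha\le2/\ell$, and it is $(n/b)^{\Theta(b)}$ if $\alpha>2/\ell$.*

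### 4.2. PBCs with many common nodes

Proposition 6 gives polynomial size for every fixed number of cycles. We show that the degree of the polynomial must grow linearly with this number.

**Theorem 11.** *For every $\varepsilon>0$ there is a constant $c>0$ such that the following holds whenever $\ell\ge2$, $1/c\le r\le b/\ell$ and $n\ge b+1+(r-1)\ell$. Let $R$ be a relaxation of $\mathrm{NCMC}_b(K_n)$ on which (8) holds for every valid inequality (2) with $r$ cycles whose longest paths have $\ell$ inner nodes. Then*

$$\operatorname{xc}(R)\ge\Bigl(\frac{2b}{r\ell}\Bigr)^{cr}.$$

**Proof.** Assume that $\varepsilon\le1$ and $r\ge4$. Choose $h$, $c_3$, $N_1$ and the representation of $X$ by nodes as in the proof of Theorem 9, but let

$$N=N_1\Bigl\lfloor\frac b{r\ell}\Bigr\rfloor,\qquad m=\Bigl\lfloor\frac r{4c_3N_1}\Bigr\rfloor .$$

Then $X$ has $\kappa\le b/(4\ell)$ heads.

Take $t=b+1-(\kappa+1)\ell\ge b/2$ common nodes. A PBC on these nodes has $tr\ge\kappa+r$ paths. Let $\kappa$ of them be given by the strings of a packing of $X$, let $r$ others be fixed paths with $\ell$ inner nodes, and let the rest be single edges. Then $|V|=b+1+(r-1)\ell$, so (2) is valid by Proposition 1.

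The black class of a layout has $\nu'\le c_3m\le r-1$ heads and represents $\nu'\ell+1$ nodes. Together with the inner nodes of $r-1-\nu'$ fixed paths, it forms a shore with $(r-1)\ell+1\le b$ nodes. The other $b$ nodes of $V$ form a second shore, and each node outside $V$ is a shore by itself.

Consider the pair $(P(A,x),\Pi(z))$. A string outside $W$ is cut twice if it lies in the black class, and it is not cut otherwise. All cut edges have coefficient 1. So again $a^Ty=2(r-1)-2w+k(A)$, and (10) follows as before. Since $N\ge2b/(r\ell)$ and $m\ge r/(8c_3N_1)$ for large $r$, this proves the theorem. $\square$

For example, let $n=2b-1$ and $\ell=2$, and fix $\delta>0$. For all sufficiently large $r\le b^{1-\delta}$, Theorem 11 and Proposition 6 show that the least size of a relaxation that satisfies all valid PBC inequalities with $r$ cycles is $n^{\Theta(r)}$. This special case is the counterpart of Sinha's bound [16] for matchings.

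### 4.3. Matchings and semidefinite relaxations

We finally describe the link with matchings that was mentioned in Section 1.3. It transfers the following result of the preprint [14], which is used nowhere else in this paper: for fixed $\varepsilon\in(0,1)$, the matrix with entries $|H\cap\delta(U)|-\varepsilon$ on an even number $k$ of nodes has positive semidefinite rank $2^{\Omega(k)}$.

**Proposition 12.** *Fix $\varepsilon\in(0,1)$, and let $n\ge2b-2$. Suppose that a convex set contains $\mathrm{NCMC}_b(K_n)$ and satisfies $a^Ty\ge2r-1+\varepsilon$ for all facet-defining inequalities (3) of type 2. Then every semidefinite extended formulation of this set has matrix order $2^{\Omega(b)}$.*

**Proof.** Let $\ell=2$, define $f$ and the $\lambda^j$ as in the proof of Theorem 9, and take $r=f+1$. Then $|V|\le2b-2$, so (3) defines a facet. Keep $r$ long paths fixed, and let the inner edges of the other $f$ long paths form a perfect matching $H$ on a fixed set of $2f$ nodes.

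For an odd subset $U$ of these nodes, let one shore consist of $U$ and the inner nodes of $r-1-(|U|-1)/2$ fixed long paths. It has $2r-1\le b$ nodes. The other $b$ nodes of $V$ form a second shore, and all further shores are singletons. The set $U$ meets $(|U|+|H\cap\delta(U)|)/2$ edges of $H$, and each corresponding path is cut twice. Hence

$$a^Ty=2r-1+|H\cap\delta(U)| .$$

The slacks thus form the matrix of [14] with $k=2f$. Its positive semidefinite rank exceeds the order of a formulation by at most one [8]. $\square$

## 5. Concluding remarks

For fixed $\ell$, the triangle and star inequalities, together with one disjunction per edge, give the best right-hand side of the form $2r-2+\alpha$ that any polynomial-size relaxation gives for all inequalities (3) of type $\ell$. Any constant improvement costs as much, up to a polynomial, as enumerating the shores of the two common nodes.

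Our lower bounds concern relaxations for the complete graph that are chosen before the edge weights are known. They do not restrict cutting-plane algorithms or formulations built for one sparse instance. The constants that the proof provides are also very small.

Two questions remain open. When $\ell$ grows with $b$, the exponents $b/\ell$ in Theorem 9 and $b$ in Proposition 5 no longer agree. We also do not know whether $2r-2+2/\ell$ is the threshold for semidefinite relaxations when $\ell\ge3$.

## References

[1] M. Ajtai, J. Komlós, E. Szemerédi, Sorting in $c\log n$ parallel steps, Combinatorica 3 (1983) 1–19.

[2] D. Avis, H.R. Tiwary, A generalization of extension complexity that captures P, Inform. Process. Lett. 115 (2015) 588–593.

[3] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[4] G. Braun, S. Fiorini, S. Pokutta, D. Steurer, Approximation limits of linear programs (beyond hierarchies), Math. Oper. Res. 40 (2015) 756–772.

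[5] G. Braun, S. Pokutta, The matching problem has no fully polynomial size linear programming relaxation schemes, IEEE Trans. Inform. Theory 61 (2015) 5754–5764.

[6] T.M. Cover, J.A. Thomas, Elements of Information Theory, second ed., Wiley, Hoboken, 2006.

[7] C.C. De Souza, M. Laurent, Some new classes of facets for the equicut polytope, Discrete Appl. Math. 62 (1995) 167–191.

[8] H. Fawzi, J. Gouveia, P.A. Parrilo, R.Z. Robinson, R.R. Thomas, Positive semidefinite rank, Math. Program. 153 (2015) 133–177.

[9] C.E. Ferreira, A. Martin, C.C. de Souza, R. Weismantel, L.A. Wolsey, Formulations and valid inequalities for the node capacitated graph partitioning problem, Math. Program. 74 (1996) 247–266.

[10] C.E. Ferreira, A. Martin, C.C. de Souza, R. Weismantel, L.A. Wolsey, The node capacitated graph partitioning problem: A computational study, Math. Program. 81 (1998) 229–256.

[11] M. Göös, R. Jain, T. Watson, Extension complexity of independent set polytopes, SIAM J. Comput. 47 (2018) 241–269.

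[12] P. Hrubeš, On the nonnegative rank of distance matrices, Inform. Process. Lett. 112 (2012) 457–461.

[13] M. Karchmer, A. Wigderson, Monotone circuits for connectivity require super-logarithmic depth, SIAM J. Discrete Math. 3 (1990) 255–265.

[14] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, October 2026, github.com/openai/math.

[15] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), Article 41.

[16] M. Sinha, Lower bounds for approximating the matching polytope, in: Proc. 29th ACM-SIAM Symposium on Discrete Algorithms, 2018; arXiv:1711.10145.

[17] M.M. Sørensen, Facets for node-capacitated multicut polytopes from path-block cycles with two common nodes, Discrete Optim. 25 (2017) 120–140.
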